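# A Short Convergence Proof for Iterative Estimation Maximization with Lexicographic Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Estimation Maximization (IEM), due to Huang and Subramanian, solves the sample approximation of a linear or convex program with a Conditional-Value-at-Risk (CVaR) constraint by adding one cut per iteration and discarding non-binding cuts. We give one short proof of its finite convergence for both problem classes. The proof examines only the step taken from the worst iterate, and needs no duality, simplex theory or descent lemma. We assume that the subproblems have solutions and are solved exactly, that the stopping tolerance is sufficiently small, and that ties among optimal solutions are broken lexicographically. For a strictly concave objective there are no ties. For a linear objective, a three-variable example shows that IEM can cycle if ties are broken arbitrarily.

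## 1. Introduction

The problems studied in this paper have the form

$$
\text{(CSCP)}\qquad \max\; h(x)\quad\text{subject to}\quad \mathrm{CVaR}_\beta[g(\xi,x)]\le b,\quad x\in D .
$$

Here $D\subset\mathbf R^n$ is convex, $h$ is a real-valued concave function on $D$, and $\xi$ is a random vector. The loss $g(\xi,\cdot)$ is real-valued and convex on $D$ for every $\xi$. For $\beta\in(0,1)$, $\mathrm{CVaR}_\beta$ averages the loss over the worst $1-\beta$ fraction of outcomes. When $D$ is a polytope, $h(x)=c^Tx$ and $g(\xi,x)=\xi^Tx$, we call the problem CSLP. A typical instance asks for the portfolio with the highest expected return under a limit on tail loss.

In practice the distribution of $\xi$ is replaced by $N$ samples. The reformulation of Rockafellar and Uryasev (2000) then needs an extra variable for each sample. Huang and Subramanian (2008) avoid these variables with their IEM algorithm, which repeatedly adds a constraint built from the currently worst samples and throws away constraints that have become slack. Their main result is that IEM solves the sample approximation, both for CSLP (their Proposition 2) and for CSCP with strictly concave $h$ (their Proposition 4). They treat the first case by interpreting IEM as the simplex method on the dual, and the second by showing that the objective values decrease.

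We obtain both cases from one observation. Only finitely many points can occur as iterates, so an infinite run would contain a worst one. A short move from that iterate toward its successor is feasible for the subproblem just solved and is no worse. Hence the successor is the same point, and the algorithm stops.

In the convex case we add no hypothesis to theirs, beyond the existence of subproblem solutions that is needed to run the algorithm. In the linear case their statement does not say which optimal solution of a subproblem is to be used, and we show that it fails if the choice is arbitrary. With the lexicographic choice we prove it for every feasible instance, degenerate or not. As in their convergence result, the problem being solved is the sample approximation. We do not revisit their separate asymptotic estimate of the sample size.

Cuts indexed by subsets of samples go back to Klein Haneveld and van der Vlerk (2006) and Künzi-Bay and Mayer (2006). If all cuts are kept, termination follows because no violated cut can be generated twice; see Seshadri et al. (2026) for a recent instance. That argument does not apply to IEM, where a discarded cut may return. Methods that discard constraints were studied by Geoffrion (1966), Topkis (1970), and Eaves and Zangwill (1971). Lexicographic tie-breaking is classical (Dantzig et al. (1955)) and is standard for LP-type problems (Matoušek et al. (1996)). Bürger et al. (2014) use minimum-norm solutions for the same purpose, and analyze them through a quadratic perturbation of the objective.

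The simplest earlier route that we know to the present result is the standard one in this literature. One introduces the intermediate problem obtained by deleting slack constraints and proves that it has the same solution. One then derives strict descent from uniqueness, and concludes that no subproblem recurs. Our proof dispenses with the intermediate problem and with descent, and it treats linear and strictly concave objectives together. Its line-segment step is the classical one, which also appears in Huang and Subramanian's convex proof. What we contribute is the shorter argument obtained by applying that step once, at the worst iterate. We claim no new technique.

Section 2 states the algorithm and proves convergence. Section 3 specializes the result to the two problem classes and gives the cycling example. Section 4 bounds the error for an arbitrary stopping tolerance, and Section 5 concludes.

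## 2. Iterative Estimation Maximization

Fix samples $\xi_1,\dots,\xi_N$ and put $k=N-\lfloor N\beta\rfloor$. Let $\Phi$ be the collection of $k$-element subsets of $\{1,\dots,N\}$. Each $A\in\Phi$ defines a convex function

$$
f_A(x)=\frac1{N(1-\beta)}\sum_{i\in A}g(\xi_i,x)
$$

and a *cut* $f_A(x)\le b$, which is *binding* at $x$ if $f_A(x)=b$. For $W\subseteq\Phi$, define the subproblem

$$
P(W):\qquad \max\; h(x)\quad\text{subject to}\quad f_A(x)\le b\ \ \forall A\in W,\quad x\in D .
$$

Problem $P(\Phi)$ is the sample approximation that Huang and Subramanian call SA-CSCP, or SA-CSLP in the linear case.

For $x,y\in D$, write $y\succeq x$ if the vector

$$
\big(h(y)-h(x),\;y_1-x_1,\;\dots,\;y_n-x_n\big)
$$

is zero or its first nonzero entry is positive. This is a total order on $D$. The *best point* of a subproblem is its greatest feasible point in this order, that is, its lexicographically largest optimal solution. If a subproblem has exactly one optimal solution, that solution is its best point.

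---

**Iterative Estimation Maximization** (tolerance $\varepsilon\ge0$):

1. Set $t=0$ and $W^0=\emptyset$. Let $x^0$ be the best point of $P(W^0)$.
2. Sort the losses $g(\xi_i,x^t)$. Let $B^t\in\Phi$ index the $k$ largest, with equal losses ordered arbitrarily.
3. Form $W^{t+1}$ from $W^t$ by deleting some or all of the cuts that are not binding at $x^t$, and then adding $B^t$.
4. Let $x^{t+1}$ be the best point of $P(W^{t+1})$.
5. If $\|x^{t+1}-x^t\|\le\varepsilon$, stop and output $x^{t+1}$. Otherwise increase $t$ by one and return to step 2.

---

The original description deletes cuts at the end of an iteration rather than at the start of the next, which gives the same subproblems. Step 3 allows its deletion rule, whether or not the most recently added cut is spared.

We record two elementary facts.

**Proposition 1:** In every iteration,

$$
f_A(x^t)\le f_{B^t}(x^t)\qquad\forall A\in\Phi. \tag{1}
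$$

Moreover, for $x,y\in D$ and $0<s\le1$,

$$
y\succeq x\quad\Longrightarrow\quad x+s(y-x)\succeq x. \tag{2}
$$

**Proof:** A sum of $k$ losses is at most the sum of the $k$ largest, which is (1). For (2), put $z=x+s(y-x)$. Concavity gives $h(z)-h(x)\ge s\,(h(y)-h(x))\ge0$. If $h(z)>h(x)$, we are done. Otherwise $h(z)=h(y)=h(x)$, and the entries of $z-x$ have the same signs as those of $y-x$. $\square$

Each of the finitely many problems $P(W)$ has at most one best point. Their best points therefore form a finite set $X$, which contains every iterate. Let $\varepsilon_0>0$ be the least distance between distinct points of $X$, with $\varepsilon_0=\infty$ if there is no such pair.

**Proposition 2:** Suppose that every subproblem reached by IEM has a best point. Then IEM stops after finitely many iterations. If $0\le\varepsilon<\varepsilon_0$, its output is an optimal solution of the sample approximation $P(\Phi)$.

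**Proof:** Suppose that IEM never stops. Since $X$ is finite, we can choose $t$ so that $x^t$ is the least iterate under $\succeq$. In particular, $x^{t+1}\succeq x^t$. For $0<s\le1$ put $z=x^t+s(x^{t+1}-x^t)\in D$. For each $A\in W^t$, convexity gives

$$
f_A(z)\le(1-s)f_A(x^t)+s\,f_A(x^{t+1}). \tag{3}
$$

If $A$ is binding at $x^t$, it was kept in $W^{t+1}$, so the right side of (3) is at most $b$. If $A$ is not binding, the right side is below $b$ for all small $s$. As $W^t$ is finite, $z$ is feasible for $P(W^t)$ for some $s>0$. By (2), $z\succeq x^t$. But $x^t$ is the best point of $P(W^t)$, so $z=x^t$. Hence $x^{t+1}=x^t$ and IEM stops, a contradiction.

If $\varepsilon<\varepsilon_0$, then $x^{t+1}=x^t$ in the final iteration. By (1), and because $B^t\in W^{t+1}$,

$$
f_A(x^t)\le f_{B^t}(x^t)=f_{B^t}(x^{t+1})\le b\qquad\forall A\in\Phi .
$$

Thus the output is feasible for $P(\Phi)$. It is optimal for the relaxation $P(W^{t+1})$, so it is optimal for $P(\Phi)$. $\square$

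The proof uses no closedness, continuity, differentiability or constraint qualification. It also applies to finitely many CVaR constraints if step 3 adds one cut for each of them.

## 3. CVaR-constrained Stochastic Linear and Convex Programs

We now read off the two convergence statements of Huang and Subramanian. In both, the tolerance satisfies $0\le\varepsilon<\varepsilon_0$, which makes precise their requirement that the last step be sufficiently short.

**Proposition 3:** For problem CSLP with a feasible sample approximation, IEM with lexicographic tie-breaking solves SA-CSLP in finitely many iterations. If every subproblem reached has a unique optimal solution, the same holds with any exact linear programming solver.

**Proof:** The feasible region of each $P(W)$ is a nonempty polytope. Maximizing $c^Tx,x_1,\dots,x_n$ in turn, each over the maximizers of the previous function, yields a best point. Proposition 2 therefore applies. When the optimal solution is unique, every exact solver returns the best point. $\square$

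**Proposition 4:** For problem CSCP with strictly concave $h$, suppose that every subproblem reached has an optimal solution. Then IEM, with any exact solver, solves SA-CSCP in finitely many iterations.

**Proof:** A strictly concave function has at most one maximizer on a convex set. The solver therefore returns the best point of each subproblem, and Proposition 2 applies. $\square$

The following example shows that the first statement of Proposition 3 is false with arbitrary tie-breaking, even if the solver always returns a vertex and SA-CSLP has a unique solution.

**Example:** Let $e_1,e_2,e_3$ be the unit vectors of $\mathbf R^3$, and take

$$
D=\{x\ge0:\ x_1+x_2+x_3\le1\},\quad c=(1,1,1)^T,\quad N=3,\quad \xi_i=e_i,\quad \beta=\tfrac23,\quad b=\tfrac14 .
$$

Then $k=1$, and the three cuts are $x_i\le\frac14$. The unique solution of SA-CSLP is $(\frac14,\frac14,\frac14)$, with value $\frac34$.

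The point $e_j$ has value $1$, the maximum over $D$. It is therefore an optimal vertex of every subproblem that omits cut $j$, and no cut of such a subproblem is binding there. At $e_j$, step 2 selects cut $j$. If all non-binding cuts are deleted, the next subproblem contains only cut $j$, and the solver may return $e_{j+1}$, with indices taken modulo $3$. This gives the run

$$
e_1,\ e_2,\ e_3,\ e_1,\ e_2,\ e_3,\ \dots
$$

Every iterate is infeasible, and IEM never stops for $\varepsilon<\sqrt2$ in the Euclidean norm. Sparing the most recent cut does not help: the subproblem then contains cuts $j-1$ and $j$, and $e_{j+1}$ is still optimal.

Other tie-breaking rules can also be used. For example, define $y\succeq x$ by comparing the pairs $(h(y),-\|y\|)$ and $(h(x),-\|x\|)$ lexicographically, with the Euclidean norm. This relation is total and transitive, and it satisfies (2) because the norm is convex. A subproblem with a nonempty closed optimal set has exactly one greatest feasible point, its optimal solution of minimum norm. The proof of Proposition 2 uses nothing else about $\succeq$. With this rule, Proposition 3 extends to an unbounded polyhedron $D$, provided that $c^Tx$ is bounded above on $D$.

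## 4. Bound on the Termination Error

The threshold $\varepsilon_0$ is usually unknown. For a larger tolerance, IEM still stops by Proposition 2, and its output obeys the following bound.

**Proposition 5:** Suppose that every $f_A$ is $L$-Lipschitz on $D$, and let $x^*$ be the output of IEM with tolerance $\varepsilon\ge0$. Then $h(x^*)\ge h(y)$ for every $y$ feasible for $P(\Phi)$, and

$$
f_A(x^*)\le b+2L\varepsilon\qquad\forall A\in\Phi .
$$

**Proof:** The first claim holds because $x^*$ solves a relaxation of $P(\Phi)$. For the second, write $x^*=x^{t+1}$. By the stopping test and (1),

$$
f_A(x^*)\le f_A(x^t)+L\varepsilon\le f_{B^t}(x^t)+L\varepsilon\le f_{B^t}(x^*)+2L\varepsilon\le b+2L\varepsilon .\qquad\square
$$

## 5. Conclusion

Finite convergence of IEM follows from one convexity inequality, applied at the worst iterate. The same argument covers strictly concave objectives with any exact solver and linear objectives with lexicographic tie-breaking. In the linear case, arbitrary tie-breaking can make the algorithm cycle.

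## References

Mathias Bürger, Giuseppe Notarstefano & Frank Allgöwer, 2014. A Polyhedral Approximation Framework for Convex and Robust Distributed Optimization. *IEEE Transactions on Automatic Control*, 59(2), p.384-395. arXiv:1303.6092.

George B. Dantzig, Alex Orden & Philip Wolfe, 1955. The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints. *Pacific Journal of Mathematics*, 5(2), p.183-195.

B. Curtis Eaves & Willard I. Zangwill, 1971. Generalized Cutting Plane Algorithms. *SIAM Journal on Control*, 9(4), p.529-542.

Arthur M. Geoffrion, 1966. Direct Reduction of Large Concave Programs. Working Paper 111, Western Management Science Institute, University of California, Los Angeles.

Pu Huang & Dharmashankar Subramanian, 2008. Iterative Estimation Maximization for Stochastic Linear and Convex Programs with Conditional-Value-at-Risk Constraints. IBM Research Report RC24535. (A version on the linear case appeared in *Computational Management Science*, 9, 2012. Our comments and proposition numbers refer to the report.)

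Willem K. Klein Haneveld & Maarten H. van der Vlerk, 2006. Integrated Chance Constraints: Reduced Forms and an Algorithm. *Computational Management Science*, 3(4), p.245-269.

Alexandra Künzi-Bay & János Mayer, 2006. Computational Aspects of Minimizing Conditional Value-at-Risk. *Computational Management Science*, 3(1), p.3-27.

Jiří Matoušek, Micha Sharir & Emo Welzl, 1996. A Subexponential Bound for Linear Programming. *Algorithmica*, 16, p.498-516.

R. Tyrrell Rockafellar & Stanislav Uryasev, 2000. Optimization of Conditional Value-at-Risk. *The Journal of Risk*, 2(3), p.21-41.

Pranay Seshadri, Hubert Dzieciol, Zhe Feng & Alan Tua, 2026. Euler Cutting Planes for Fractional CVaR Programming. arXiv:2610.14656.

Donald M. Topkis, 1970. Cutting-Plane Methods without Nested Constraint Sets. *Operations Research*, 18(3), p.404-413.
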